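# Flat Basins without Ease: An Easy-to-Hard Threshold for Local-Entropy Sampling of Log-Sobolev Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-MCMC samples the Gaussian-smoothed posterior $e^{\mathcal F}$, where $\mathcal F$ is the local entropy, with one gradient per step. Extra weight on flat basins comes from the powers $e^{\beta\mathcal F}$ with $\beta>1$, and we ask how far $\beta$ can be raised. Let the posterior on $\mathbb R^d$ be $M$-smooth, with log-Sobolev constant $m$ and second moment at most $d/m$, and let $\eta$ be the smoothing variance. Suppose that $m\eta\ge1/d$ and that $d$ and $\Delta=\min\{M\eta,1/(m\eta)\}$ exceed an absolute constant. For $1\le\beta\le1+\frac16\sqrt{m\eta/d}$, Entropy-MCMC itself reaches total variation error $1/4$ with $\mathrm{poly}(d,M/m)$ exact gradients. For $\beta\ge1+C\sqrt{m\eta/d}$, every algorithm needs $d^{-2}\exp(c\Delta/\log^3\Delta)$ queries in the worst case. Thus, when $M/m$ and $\Delta$ are positive powers of $d$, a constant factor in $\beta-1$ separates polynomial from stretched-exponential cost. The lower bound holds even with exact posterior samples, and for unimodal posteriors that satisfy a log-Sobolev inequality at every temperature. A second lower bound, $\exp(cd\min\{1,\beta-1\}^2)$ for $\beta\ge1+C/\sqrt d$, holds already at a large constant condition number.

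## 1 Introduction

A standard measure of flatness is the local entropy $\mathcal F$, the logarithm of the posterior after Gaussian smoothing (Baldassi et al., 2016; Chaudhari et al., 2019). Its gradient is an integral, which Entropy-SGD approximates by an inner Markov chain. Li & Zhang (2024) removed this chain. Their Entropy-MCMC (EMCMC) couples the parameter to a guiding variable whose marginal density is proportional to $e^{\mathcal F}$. They analyze strongly convex losses and leave the non-log-concave case open.

However, $e^{\mathcal F}$ is only the first member of the family $e^{\beta\mathcal F}$, $\beta\ge1$. For a quadratic well with minimum value $f_0$ and Hessian $H$,
$$\int e^{\beta\mathcal F}\ \propto\ e^{-\beta f_0}\det(H)^{-1/2}\det(I+\eta H)^{-(\beta-1)/2}.$$
At $\beta=1$ this is the ordinary posterior mass of the well. The last factor, an extra penalty on curvature, appears only for $\beta>1$. A natural improvement of EMCMC would therefore be a coupling, or any other sampler, that reaches $\beta>1$ whenever the posterior is easy to sample.

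We show that no such improvement exists in general. Our posteriors are smooth, satisfy a log-Sobolev inequality, and obey a second-moment bound (Assumptions 1 and 2). We keep Li & Zhang's range $m\le1/\eta\le M$. The number $\Delta=\min\{M\eta,1/(m\eta)\}$ measures how far $\eta$ is from the ends of this range, and the lower bounds require $d$ and $\Delta$ to exceed an absolute constant. There are three results.

- EMCMC with exact gradients converges in polynomial time on this class. Its output is within total variation $1/4$ of the target for every $1\le\beta\le1+\frac16\sqrt{m\eta/d}$ (Theorem 1).
- For $m\eta\ge1/d$, enlarging this range by a constant factor costs $d^{-2}\exp(c\Delta/\log^3\Delta)$ queries, whatever the algorithm (Theorem 2). At that point the target is still within constant KL divergence of a distribution that is easy to sample.
- At a large constant condition number, each fixed $\beta>1$ costs $e^{\Omega(d)}$ queries (Theorem 3).

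## 2 Related Works

**Flatness-aware sampling.** The robust ensemble of Baldassi et al. (2016) represents integer $\beta$ by $\beta$ coupled replicas. Entropy-SGLD (Dziugaite & Roy, 2018) targets Gibbs measures of the local entropy with nested chains. Entropy-SGD (Chaudhari et al., 2019) corresponds to $\beta\to\infty$. Bruno et al. (2025) smooth the loss instead of the posterior. We know of no earlier query lower bound for $e^{\beta\mathcal F}$ when the posterior itself is easy to sample.

**Lower bounds for sampling.** Without isoperimetry, smooth densities require exponentially many queries (Lee et al., 2018; He & Zhang, 2025). Under a log-Sobolev inequality the cost is polynomial, and Zhou & Suzuki (2026) prove a lower bound of order $M/m$. These arguments hide a small region of space, and Theorem 3 borrows that idea. Hardness of denoising and conditioning is studied by Montanari & Vu (2025) and Gupta et al. (2024).

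**Entropy estimation.** Theorem 2 instead hides the entropy of the smoothed posterior. Estimating the entropy of a samplable distribution is a classical hard problem (Goldreich et al., 1999), and Goldfeld et al. (2020) prove exponential sample lower bounds after Gaussian smoothing. Our hidden period and collision argument follow Simon (1997). Our reduction is a form of thermodynamic integration (Gelman & Meng, 1998). What we add is a realization of these ideas inside smooth log-Sobolev posteriors that loses only a constant factor in $\beta-1$.

## 3 Preliminaries

**Local entropy.** Let $\pi=e^{-f}$ be a probability density on $\mathbb R^d$, and define
$$\mathcal F(y)=\log\int e^{-f(\theta)-|\theta-y|^2/(2\eta)}\,d\theta,\qquad \nu=\pi*\mathcal N(0,\eta I),\qquad \nu^{(\beta)}\propto\nu^\beta\propto e^{\beta\mathcal F}.$$
EMCMC is the Langevin iteration $X\leftarrow X-\alpha\nabla U(X)+\mathcal N(0,2\alpha I)$ for $X=(\theta,\theta_a)$ and $U=f(\theta)+|\theta-\theta_a|^2/(2\eta)$. Under $e^{-U}$, the guiding variable $\theta_a$ has law $\nu$.

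**Log-Sobolev inequalities.** We say that $\pi$ satisfies LSI($m$) if $\mathrm{KL}(\rho\|\pi)\le\frac1{2m}\mathbb E_\rho|\nabla\log(\rho/\pi)|^2$ for all smooth densities $\rho$. We use three standard facts (Bakry et al., 2014):

- An $m$-strongly convex $f$ gives LSI($m$).
- Products preserve LSI($m$).
- An $L$-Lipschitz image of an LSI($m$) law satisfies LSI($m/L^2$).

We also use Theorem 1 of Vempala & Wibisono (2019). If $P\propto e^{-U}$ on $\mathbb R^n$ satisfies LSI($m'$), $\|\nabla^2U\|\le L$ and $\alpha\le m'/(4L^2)$, then the law $P_K$ of the $K$-th Langevin iterate obeys
$$\mathrm{KL}(P_K\|P)\le e^{-m'\alpha K}\,\mathrm{KL}(P_0\|P)+8\alpha nL^2/m'.\tag{1}$$

**Norms and entropy.** Put $\varepsilon=1-1/\beta$, and write $\mathcal H$ for Shannon or differential entropy. Since $\|\nu\|_\beta^\beta=\mathbb E_\nu\,\nu^{\beta-1}$, Jensen's inequality gives
$$e^{-\varepsilon\mathcal H(\nu)}\le\|\nu\|_\beta\le\|\nu\|_\infty^\varepsilon.\tag{2}$$
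The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 Folded Posteriors

This section builds the hard instances for Theorem 2. We take $\eta=1$, so every smoothed density is bounded by $1$. The posterior lies near the graph of a random function, which may have a hidden period. The period lowers the entropy of the smoothed posterior but is very hard to detect.

### 4.1 From a Hidden Period to an Entropy Gap

Fix $q=\lceil11e^{120}\rceil$, an integer $k$ larger than a suitable absolute constant, and a prime $p\in[64^k,2\cdot64^k]$. A *table* assigns a vector $\Gamma_x\in\mathbb R^k$ to each $x\in\{0,\dots,q\}^k$. We use two distributions on tables.

- In a **free** table, the entries are independent $\mathcal N(0,I_k)$ vectors.
- In a **folded** table, $\Gamma_x=\widetilde\Gamma_{\langle\zeta,x\rangle\bmod p}$. Here $\zeta$ is uniform in $\mathbb Z_p^k$ and, independently, the $p$ vectors $\widetilde\Gamma_i$ are independent $\mathcal N(0,I_k)$. We call $\langle\zeta,x\rangle\bmod p$ the hash of $x$.

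**Lemma 1.** *If an algorithm reads at most $n$ entries, its output laws on free and folded tables differ by at most $n^2/p$ in total variation.*

We now interpolate the table. Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Phi$ be the standard normal distribution function. For $u\in\mathbb R^k$, define a cell $J$ and angles $\omega$ by
$$q\Phi(u_i)=J_i+r_i,\quad J_i\in\mathbb Z,\ r_i\in[0,1),\qquad\omega_i=\tfrac\pi2\sigma(r_i\log k).$$
For standard Gaussian $u$, the cell $J$ is uniform on $\{0,\dots,q-1\}^k$ and independent of $\omega$. Set
$$\Psi(\omega)=\bigotimes_{i=1}^k(\cos\omega_i,\sin\omega_i),\qquad G_J(\omega)=\sum_{j\in\{0,1\}^k}\Psi_j(\omega)\Gamma_{J+j},\qquad g(u)=\Pi(G_J(\omega)),$$
where $\Pi(x)=x/\sqrt{k+|x|^2}$.

On a face between two cells, both formulas put all their weight on the shared corners, and all derivatives of the corresponding angle vanish. Hence $g$ is a smooth map into the unit ball. Its value and derivatives at a point depend on only $2^k$ entries.

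**Lemma 2.** *Under either distribution, with probability at least $0.99$,*
$$\|DG_J(\omega)\|,\ \|D^2G_J(\omega)\|\le C\sqrt{k\log k}\quad\text{for all }J,\omega.$$
*Call such a table regular. For a regular table, $\|Dg\|\le C\lambda$ and $\|D^2g\|\le C\lambda^2$, where $\lambda=(\log k)^{3/2}$.*

The simple loss $|w-g(u)|^2/2$ has an unbounded Hessian as $|w|\to\infty$. We therefore let $g$ act by rotations, which can be switched off at large radius without changing volume. Identify $\mathbb R^k$ with $\mathbf e^\perp\subset\mathbb R^{k+1}$ for a unit vector $\mathbf e$, and put
$$R=32q\sqrt k,\qquad \mathsf O(a)=\exp(a\mathbf e^\top-\mathbf ea^\top),\qquad z(a)=R\,\mathsf O(a)\mathbf e,\qquad\chi(w)=1-\sigma(|w|/R-3).$$
A *block of strength* $t\in[0,1]$ is the pair $(u,w)$ obtained from independent $u\sim\mathcal N(0,I_k)$ and $\xi\sim\mathcal N(0,I_{k+1})$ by
$$\bar\xi=R\mathbf e+\xi,\qquad w=\mathsf O\big(t\chi(\bar\xi)g(u)\big)\bar\xi.$$
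For fixed $t$ and $u$, the map $\bar\xi\mapsto w$ rotates each centered sphere. It is thus a volume-preserving diffeomorphism, and $|\xi|=|w-z(t\chi(w)g(u))|$. Moreover,
$$|w-z(tg(u))|\le2|\xi|.\tag{3}$$
Indeed, either $\chi(w)=1$, or $|w|\ge3R$ and then $|w|+R\le2(|w|-R)$.

Let $\rho_t$ be the density of the block plus independent $\mathcal N(0,I_{2k+1})$ noise.

**Lemma 3.** *(i) Every table has $\mathcal H(\rho_0)\le12k$, and every regular folded table has $\mathcal H(\rho_1)\le12k$. (ii) A free table has $\|\rho_1\|_\infty\le e^{-120k}$ with probability at least $0.99$.*

We call a folded table *good* if it is regular. We call a free table *good* if it is regular and satisfies the bound in (ii).

### 4.2 From the Entropy Gap to Sampling

Let $d\ge8k$, $B=\lfloor(d-1)/(2k+1)\rfloor$ and $1/40\le S^2\le d$. Note that $d/6\le Bk\le d/2$. For $\mu\in\mathbb R$, define the posterior $\pi_\mu=e^{-f_\mu}$ as follows.

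1. Draw the first coordinate $s=\mu+S\xi_0$, with $\xi_0\sim\mathcal N(0,1)$.
2. Given $s$, draw $B$ independent blocks $(u_b,w_b)$ of strength $\sigma(s/\sqrt d)$, all from the same table.
3. Fill the remaining coordinates, of which there are at most $2k$, with independent standard Gaussians.

This writes $\pi_\mu$ as the image of $\mathcal N(0,I_d)$ under a diffeomorphism $\mathcal T$ with constant Jacobian determinant.

**Lemma 4.** *For a regular table and $0\le\mu\le3\sqrt d$,*
$$\|\nabla^2f_\mu\|\le Ck\log^3k,\qquad\mathrm{Lip}(\mathcal T)^2\le C(S^2+k\log^3k),\qquad\mathbb E_{\pi_\mu}|\theta|^2\le Cd.$$

Let $\nu_\mu=\pi_\mu*\mathcal N(0,I)$ and $\Lambda(\mu)=\log\|\nu_\mu\|_\beta$. By (2), $\Lambda\le0$. Increasing $\mu$ switches the blocks on and exposes the entropy gap.

**Lemma 5.** *Suppose the table is good and $S^2\le1/(40\varepsilon)$. Then $\Lambda(0)\ge-1-8\varepsilon d$. For $\mu\ge2\sqrt d$,*
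$$\Lambda(\mu)\ge-1-8\varepsilon d\quad\text{(folded)},\qquad\Lambda(\mu)\le1-20\varepsilon d\quad\text{(free)}.$$

One sample from the target reveals the slope of $\Lambda$, with an error that does not depend on $d$.

**Lemma 6.** *Let $\tau=S^2/\sqrt{1+S^2}$, $y\sim\nu_\mu^{(\beta)}$ and $Z=(y_1-\mu)/\sqrt{1+S^2}$. With probability at least $0.9$,*
$$\Lambda(\mu)-\Lambda(\mu-\tau)-4\le Z\le\Lambda(\mu+\tau)-\Lambda(\mu)+4.$$

Summing these slopes from $0$ to $2\sqrt d$ incurs an error of order $\sqrt d/S$, while the gap in Lemma 5 has order $\varepsilon d$. The log-Sobolev inequality allows $S$ up to order $m^{-1/2}$. This produces the threshold $\varepsilon\asymp\sqrt{m/d}$.

## 5 Theoretical Analysis

We consider posteriors that satisfy the following assumptions.

**Assumption 1.** The loss $f$ is twice continuously differentiable and $\|\nabla^2f\|\le M$.

**Assumption 2.** The posterior $\pi=e^{-f}$ satisfies LSI($m$) and $\mathbb E_\pi|\theta|^2\le d/m$.

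This class contains the strongly convex losses of Li & Zhang, once the minimizer is placed at the origin.

A *query* returns either $f$ and $\nabla f$ at a chosen point, or a fresh exact sample from $\pi$. Let $Q_\beta$ be the least $Q$ for which some randomized algorithm, using at most $Q$ queries, has output law within total variation $1/4$ of $\nu^{(\beta)}$ for every posterior in the class. The algorithm knows $d,m,M,\eta,\beta$ and has unlimited computation.

We begin with what EMCMC achieves. This part follows from standard tools.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $m\le1/\eta\le M$. Put $\kappa=M/m$. For every $\beta\ge1$,*
$$\mathrm{KL}(\nu^{(\beta)}\|\nu)\le(\beta-1)^2\frac d{m\eta}.\tag{4}$$
*For $0<\delta\le1/2$, run EMCMC with exact gradients from $\mathcal N(0,I_{2d}/(3M))$, with step size $\alpha=\delta^2m/(432dM^2)$. After $O(\kappa^2d\delta^{-2}\log(\kappa d/\delta))$ steps,*
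$$\mathrm{TV}\big(\mathrm{law}(\theta_a),\nu^{(\beta)}\big)\le\delta+(\beta-1)\sqrt{d/(2m\eta)}.$$
*In particular, $Q_\beta=O(\kappa^2d\log(2\kappa d))$ for $1\le\beta\le1+\frac16\sqrt{m\eta/d}$.*

The next theorem is our main result. Recall that $\Delta=\min\{M\eta,1/(m\eta)\}$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. If $d,\Delta\ge C$ and*
$$\beta\ge1+C\max\big\{\sqrt{m\eta/d},\ 1/d\big\},$$
*then*
$$Q_\beta\ge d^{-2}\exp\big(c\min\{d,\ \Delta/\log^3\Delta\}\big).$$
*The bound holds even under the promise that $f$ has exactly one critical point and that, for every $T>0$, the law proportional to $e^{-f/T}$ satisfies LSI($m/T$).*

When $m\eta\ge1/d$, the thresholds in Theorems 1 and 2 agree up to a constant factor. For example, let $M\eta=1/(m\eta)=d^a$ with $0<a\le1$ fixed. The threshold is then $\beta-1\asymp d^{-(1+a)/2}$. Below it, $\widetilde O(d^{1+4a})$ gradients suffice. Above it, $\exp(\Omega(d^a/\log^3d))$ queries are necessary.

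At this threshold the divergence in (4) is still bounded. If $\mathcal F$ could be evaluated, importance resampling from a constant number of draws of $\nu$ would succeed. The obstacle is that EMCMC samples a density whose values it cannot compute. The promise in Theorem 2 also shows that the order of operations matters. On these posteriors, cooling and then smoothing is easy, whereas smoothing and then cooling is hard.

Theorem 2 is informative only when $\Delta$ grows with $d$. The last theorem covers bounded condition numbers.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, if $d,\Delta\ge C$ and $\beta\ge1+C/\sqrt d$, then*
$$Q_\beta\ge\exp\big(cd\min\{1,\beta-1\}^2\big).$$

For integer $\beta$, the target is the $\theta_a$-marginal of the replicated energy $\sum_{i\le\beta}[f(\theta_i)+|\theta_i-\theta_a|^2/(2\eta)]$. This energy is strongly convex whenever $f$ is. Under Assumptions 1 and 2 with $\Delta\ge C$, by contrast, passing from one replica to two raises the worst-case cost from $\mathrm{poly}(d,\kappa)$ to $e^{\Omega(d)}$.

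All proofs appear in Appendix A.

## 6 Conclusion and Discussion

For smooth log-Sobolev posteriors with $m\eta\ge1/d$, polynomial $\kappa$ and $\Delta\ge\log^2d$, EMCMC already covers the largest possible polynomial-query range of $\beta-1$, up to a constant factor. Replicas, nested chains and other couplings cannot enlarge it further.

These are worst-case statements with very large constants, and they do not address the empirical behavior of EMCMC on neural networks. We do not claim that the exponent $\Delta/\log^3\Delta$ is optimal. At bounded $\kappa$ with $\Delta\ge C$, Theorems 1 and 3 locate the onset of superpolynomial cost only up to a factor $\sqrt{\log d}$.

## A Proof of Theorems

### A.1 Lemma 1

We may assume that no entry is read twice. Draw $\zeta$, the algorithm's coins, and a sequence of independent standard Gaussian vectors. In the free run, answer the $i$-th read with the $i$-th vector. In the folded run, do the same unless the hash has occurred before, in which case repeat the earlier answer.

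The runs agree unless the free run reads two indices with equal hashes. The free run is independent of $\zeta$. Since $p>q$ is prime, two distinct indices collide with probability $1/p$. A union bound finishes the proof. ∎

### A.2 Lemma 2

In a folded table, with probability at least $1-3^k/p$, no nonzero vector in $\{-1,0,1\}^k$ has hash zero. Condition on such a $\zeta$. In both models, the $2^k$ entries of any one cell are now independent standard Gaussians.

Fix $J$ and unit vectors $v,h,h'$. Let $X(\omega)$ be either $\langle v,DG_J(\omega)[h]\rangle$ or $\langle v,D^2G_J(\omega)[h,h']\rangle$. The vectors $\Psi$, $\partial_i\Psi$ and $\partial_i\partial_j\Psi$ for $i<j$ are orthonormal, and $\partial_i^2\Psi=-\Psi$. So $X(\omega)$ is a centered Gaussian. Its variance is $1$ in the first case, and in the second it is
$$\langle h,h'\rangle^2+\sum_{i<j}(h_ih'_j+h_jh'_i)^2\le3.$$

In each variable, $X$ is a linear combination of $\cos\omega_i$ and $\sin\omega_i$. Thus $\partial_iX$ is a translate of $X$, and $\|\partial_iX\|_\infty=\|X\|_\infty$ on the torus. A grid with $7k$ points per circle comes within $1/(2k)$ of any point in every coordinate. Hence $\|X\|_\infty$ is at most twice the maximum of $|X|$ on this grid.

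Restricting $v,h,h'$ to a $1/6$-net of the sphere, of size at most $13^k$, costs another factor $2$. A union bound over at most $2(7k\cdot13^3q)^k$ Gaussians proves the first claim.

The first two derivatives of $u_i\mapsto\omega_i$ are bounded by $C\log k$ and $C\log^2k$. Also $\|D\Pi\|\le k^{-1/2}$ and $\|D^2\Pi\|\le C/k$. The chain rule gives the second claim. ∎

### A.3 Lemma 3

**(i)** The law $\rho_0$ is Gaussian with covariance $2I_{2k+1}$, so its entropy is below $12k$.

For $\rho_1$, round each $\omega_i$ to the nearest multiple $\hat\omega_i$ of $\pi/(2k^2)$. Let the label $A$ consist of $\hat\omega$ and the hash of $J$. Each $\hat\omega_i$ equals $\pi/2$ except with probability at most $1/\log k$, and it has $k^2$ other possible values. Therefore
$$\mathcal H(A)\le\log p+k(\log2+2)\le7k.$$
In a folded table, the hash of $J$ determines $G_J$. So $A$ determines $\hat z=z(\Pi(G_J(\hat\omega)))$. Since $z$ is $R$-Lipschitz and the table is regular,
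$$|z(g(u))-\hat z|\le Rk^{-1/2}\cdot C\sqrt{k\log k}\cdot k^{-3/2}\le1.$$
Let $Y\sim\rho_1$ be the noisy block. By (3),
$$\mathbb E|Y-(0,\hat z)|^2\le3k+1+\mathbb E(2|\xi|+1)^2\le11(k+1)\le6(2k+1).$$
The Gaussian maximizes entropy at a given second moment, so
$$\mathcal H(Y)\le\mathcal H(A)+\mathcal H\big(Y-(0,\hat z)\big)\le7k+(k+\tfrac12)\log(12\pi e)\le12k.$$

**(ii)** By (3) and volume preservation, the density of $w$ given $u$ is at most $2^{k+1}$ times that of $\mathcal N(z(g(u)),4I)$. Smoothing changes $4I$ to $5I$, and $2<\sqrt{10\pi}$. Hence
$$\|\rho_1\|_\infty\le\sup_y\mathbb E_u\,e^{-|y-z(g(u))|^2/10}.\tag{5}$$

We first reduce the supremum to a finite maximum. The component of $z(a)/R$ in $\mathbf e^\perp$ is $a\sin|a|/|a|=\nabla(-\cos|a|)$. On the closed unit ball, the Hessian of $-\cos|a|$ is at least $(\cos1)I\succeq I/2$. Thus $|z(a)-z(a')|\ge R|a-a'|/2$ there. If $a_y$ minimizes $|y-z(a)|$ over this ball, the triangle inequality gives $|y-z(a)|\ge R|a-a_y|/4$.

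Take a $1/(32q)$-net of the ball with at most $(96q)^k$ points, and let $a^*$ be the net point nearest to $a_y$. Then $R|a^*-a_y|\le\sqrt k$, so
$$|y-z(a)|^2/10\ge R^2|a-a^*|^2/320-k.$$
Consequently, (5) is at most $e^kq^{-k}\max_{a^*}\sum_JX_J$, where
$$X_J=\mathbb E_\omega\exp\big(-R^2|\Pi(G_J(\omega))-a^*|^2/320\big)\in[0,1].$$

Next we bound the mean of $X_J$ over the table. For fixed $\omega$, the vector $G=G_J(\omega)$ is standard Gaussian. At the image of a point $x$ with $|x|^2=kr$, the density of $\sqrt k\,\Pi(G)$ equals
$$(2\pi)^{-k/2}e^{-kr/2}(1+r)^{(k+2)/2}\le\big[(2\pi)^{-1/2}e^{-r/2}(1+r)\big]^k\le1.$$
So $R\,\Pi(G)$ has density at most $(32q)^{-k}$, and $\mathbb EX_J\le(320\pi)^{k/2}(32q)^{-k}\le q^{-k}$.

Finally, split the cells into $2^k$ classes according to $J\bmod2$. Cells in one class have disjoint corners, so their variables $X_J$ are independent. Since $e^x\le1+2x$ on $[0,1]$, the sum $V$ over a class has $\mathbb Ee^V\le e^2$. Thus $\mathbb P(V>k^2)\le e^{2-k^2}$. A union bound over classes and net points gives, with probability at least $0.99$,
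$$\|\rho_1\|_\infty\le k^2(2e/q)^k\le(11/q)^k\le e^{-120k}.\qquad∎$$

### A.4 Lemma 4

Write $\theta=(s,\theta')$ and $a_b=\sigma(s/\sqrt d)\chi(w_b)g(u_b)$. Since $|z|\equiv R$,
$$f_\mu(\theta)=\frac{(s-\mu)^2}{2S^2}+\frac{|\theta'|^2}2-\sum_b\langle w_b,z(a_b)\rangle+\text{const},$$
where the constant does not depend on the table.

Let dots denote derivatives along a line with velocities $h_0,h_b,h_b'$ in $s,u_b,w_b$. Put $\delta_b=|h_0|/\sqrt d+\lambda|h_b|+|h'_b|/\sqrt k$. Since $Bk\le d$,
$$k\sum_b\delta_b^2\le3\Big(h_0^2+k\lambda^2\sum_b|h_b|^2+\sum_b|h_b'|^2\Big).\tag{6}$$
Each factor of $a_b$ is bounded by $1$, so Lemma 2 gives $|\dot a_b|\le C\delta_b$ and $|\ddot a_b|\le C\delta_b^2$. Both derivatives vanish when $|w_b|\ge4R$. Duhamel's formula for skew-symmetric matrices gives $\|D\mathsf O\|,\|D^2\mathsf O\|\le1$. The second derivative of $\langle w_b,z(a_b)\rangle$ is therefore bounded by
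$$2R|h_b'||\dot a_b|+4R^2\big(|\dot a_b|^2+|\ddot a_b|\big)\le Ck\delta_b^2.$$
With (6) and $S^2\ge1/40$, this proves the Hessian bound.

For $\mathcal T$, repeat the calculation with $\bar\xi_b$ in place of $w_b$. Now $h_0=S\dot\xi_0$ and $h_b'=\dot\xi_b$, and $|\dot w_b|\le|h_b'|+4R|\dot a_b|\le C\sqrt k\,\delta_b$. So (6) gives the Lipschitz bound.

Rotations preserve norms, so $\mathbb E|\theta|^2=\mu^2+S^2+d-1+BR^2\le Cd$. ∎

### A.5 Lemma 5

Let $E=\{s\le0\}$ if $\mu=0$, and let $E=\{s\ge\sqrt d\}$ if $\mu\ge2\sqrt d$. Then $\mathbb P(E)\ge1/2$. On $E$, all blocks have the same strength $t$, equal to $0$ or $1$ respectively. Let $\nu_E$ be the smoothed law of $\theta$ conditioned on $E$. It is the product of:

- a one-dimensional density of variance at most $2S^2+1$;
- $B$ copies of $\rho_t$;
- at most $2k$ copies of $\mathcal N(0,2)$.

If $\mu=0$ or the table is folded, Lemma 3(i) gives $\mathcal H(\nu_E)\le d+12Bk+d\le8d$. Since $\nu_\mu\ge\nu_E/2$, inequality (2) proves both lower bounds.

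If the table is free and $\mu\ge2\sqrt d$, then $\|\nu_E\|_\infty\le e^{-120Bk}\le e^{-20d}$. Also $\mathbb P(E^c)\le e^{-d/(2S^2)}\le e^{-20\varepsilon d}$. The triangle inequality and (2) give
$$\|\nu_\mu\|_\beta\le\|\nu_E\|_\beta+\mathbb P(E^c)\le2e^{-20\varepsilon d}.\qquad∎$$

### A.6 Lemma 6

Write $y=(y_1,y')$. Under $\nu_\mu$, the coordinate $y_1$ has law $\mathcal N(\mu,1+S^2)$. Given $y_1$, the variable $s$ is Gaussian with mean $(\mu+S^2y_1)/(1+S^2)$ and a fixed variance. So the law of $y'$ given $y_1$ depends on $(\mu,y_1)$ only through $\mu+S^2y_1$.

Replacing $(\mu,y_1)$ by $(\mu\pm\tau,\ y_1\mp\tau/S^2)$ preserves this quantity and changes $Z$ to $Z\mp1$. Therefore
$$\nu_{\mu\pm\tau}(y_1\mp\tau/S^2,\,y')=e^{\pm Z-1/2}\,\nu_\mu(y).$$
Raising this identity to the power $\beta$ and integrating yields
$$\mathbb E_{\nu_\mu^{(\beta)}}\,e^{\beta(\pm Z-1/2)}=e^{\beta(\Lambda(\mu\pm\tau)-\Lambda(\mu))}.$$
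By Markov's inequality, each of the two claimed bounds fails with probability at most $e^{-3.5\beta}<0.05$. ∎

### A.7 Theorem 1

Under $P\propto e^{-U}$, the variables $\theta$ and $\theta_a-\theta$ are independent, and both satisfy LSI($m$). Taking linear images shows that $P$ satisfies LSI($m/3$) and $\nu$ satisfies LSI($m/2$). Moreover, $\|\nabla^2U\|\le M+2/\eta\le L:=3M$.

(Lemma 2 of Li & Zhang states that the joint energy keeps the constants $m$ and $M$. We do not use it. For $f=\theta^2/2$ and $\eta=1$, the joint Hessian has eigenvalues $(3\pm\sqrt5)/2$, so a constant factor must be lost.)

To bound the initial divergence, normalize $U$ and take independent $X\sim P_0$ and $Y\sim P$. Smoothness and $\mathbb E\langle Y,\nabla U(Y)\rangle=2d$ give
$$\mathbb EU(X)\le\mathcal H(P)-d+\tfrac L2\mathbb E|Y|^2.$$
Also $\mathcal H(P)\le-\mathbb E\log P_0(Y)\le\mathcal H(P_0)+\frac L2\mathbb E|Y|^2$. Since $\mathbb E|Y|^2\le3d/m$, we obtain $\mathrm{KL}(P_0\|P)\le9\kappa d$. By (1), $\mathrm{KL}(P_K\|P)\le2\delta^2$ after the stated number of steps.

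For (4), note that $\nabla^2\mathcal F=\eta^{-2}\mathrm{Cov}(\theta\mid\theta_a)-I/\eta\succeq-I/\eta$. Let $\phi$ be a smooth compactly supported cutoff with values in $[0,1]$. Integration by parts under $\nu^{(\beta)}$ gives
$$\beta\,\mathbb E[\phi^2|\nabla\mathcal F|^2]\le d/\eta+2\|\nabla\phi\|_\infty\big(\mathbb E[\phi^2|\nabla\mathcal F|^2]\big)^{1/2}.$$
Letting $\phi\uparrow1$ with $\|\nabla\phi\|_\infty\to0$ shows that $\mathbb E|\nabla\mathcal F|^2\le d/\eta$. Since $\nabla\log(\nu^{(\beta)}/\nu)=(\beta-1)\nabla\mathcal F$, the LSI for $\nu$ gives (4).

Pinsker's inequality and the triangle inequality give the total variation bound. The last claim follows with $\delta=1/8$. ∎

### A.8 Theorem 2

Rescaling space replaces $(m,M,\eta)$ by $(m\eta,M\eta,1)$, so assume $\eta=1$. For a small absolute constant $c_1$, choose
$$k=\big\lfloor c_1\min\{d,\Delta/\log^3\Delta\}\big\rfloor,\qquad S^2=\min\{1/(40\varepsilon),\ c_1/m\}.$$
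We have $\varepsilon\ge\frac12\min\{1,\beta-1\}$. Thus, by taking the theorem's constant $C$ large, we can make $k$, $\varepsilon d$ and $\varepsilon\sqrt{d/m}$ exceed any given constant. The conditions $d\ge8k$ and $1/40\le S^2\le d$ then hold.

**The instances belong to the class.** We have $k\log^3k\le c_1\Delta$. For a regular table and $0\le\mu\le3\sqrt d$, Lemma 4 gives
$$\|\nabla^2f_\mu\|\le M,\qquad\mathrm{Lip}(\mathcal T)^2\le1/m,\qquad\mathbb E|\theta|^2\le d/m.$$
Because the Jacobian determinant is constant, $f_\mu=\frac12|\mathcal T^{-1}(\theta)|^2+\text{const}$. So $f_\mu$ has exactly one critical point. The law proportional to $e^{-f_\mu/T}$ is the image of $\mathcal N(0,TI)$ under $\mathcal T$, and hence satisfies LSI($m/T$).

**A sampler distinguishes the tables.** Suppose a sampler succeeds with $Q$ queries on every such instance. On other inputs, stop it after $Q$ queries. Put $N=\lceil2\sqrt d/\tau\rceil$. Since $S/7\le\tau\le S\le\sqrt d$, we have $2\sqrt d\le N\tau\le3\sqrt d$ and
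$$N\le15\sqrt d/S=15\max\big\{\sqrt{40\varepsilon d},\ \sqrt{md/c_1}\big\}.$$
In particular, $N=O(\sqrt d)$ and $4N+6<2\varepsilon d$.

For each $j=0,\dots,N$, run the sampler $O(\log d)$ times on $\pi_{j\tau}$. Let $Z_j$ be the median of the resulting values of $Z$. On a good table, each value lies in the interval of Lemma 6 with probability at least $0.9-0.25=0.65$. By Hoeffding's inequality, all the medians lie in their intervals with probability at least $0.99$. Their sum $\Sigma$ then satisfies
$$\Lambda(N\tau)-\Lambda(-\tau)-4(N+1)\le\Sigma\le\Lambda((N+1)\tau)-\Lambda(0)+4(N+1).$$
Lemma 5 and $\Lambda\le0$ now give
$$\Sigma\ge-8\varepsilon d-4N-5>-10\varepsilon d\quad\text{(folded)},$$
$$\Sigma\le-12\varepsilon d+4N+6<-10\varepsilon d\quad\text{(free)}.$$
A table is good with probability at least $0.98$. Comparing $\Sigma$ with $-10\varepsilon d$ therefore identifies its type with probability at least $0.97$ under either distribution.

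**Counting reads.** A query of either kind can be answered by reading $B2^k$ entries. For large $d$, the whole test reads
$$n\le O(\sqrt d\log d)\cdot QB2^k\le d^2Q\,2^{k-1}$$
entries. Lemma 1 forces $n^2\ge0.94p\ge0.94\cdot64^k$. Hence $Q\ge4^k/d^2$. ∎

### A.9 Theorem 3

Again take $\eta=1$. Let $n=\lfloor d/2\rfloor$, $\theta=(u,w)\in\mathbb R^{d-n}\times\mathbb R^n$ and $r=|w|$. Put
$$\gamma=\frac{\beta-1}{\beta+1},\qquad r_0=\sqrt{\frac n{1+\gamma}},\qquad\ell=\frac{\gamma\sqrt n}{40}.$$
Since $\gamma\ge\frac13\min\{1,\beta-1\}$, we may assume that $\ell$ exceeds any given constant. It suffices to prove $Q_\beta\ge e^{\ell^2/16}/5$.

Fix a smooth function $b:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$, is supported in $[-6,6]$, and has $|b'|\le1/2$. For a unit vector $v\in\mathbb R^{d-n}$, define
$$\psi(u,r)=\ell\,b\Big(\frac{r-r_0}\ell\Big)\,\sigma\Big(\frac{\langle u,v\rangle}\ell-1\Big)\Big[1-\sigma\Big(\frac{|u|}{\sqrt d}-1\Big)\Big].$$
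The map $\mathcal S_v(u,w)=(u,(1+\psi/r)w)$ is a diffeomorphism. In this proof, $\pi_0=\mathcal N(0,I_d)$, and $\pi_v=e^{-f_v}$ is its image under $\mathcal S_v^{-1}$. Their smoothed densities are $\nu_0$ and $\nu_v$.

**The instances belong to the class.** With $W(r)=r^2/2-(n-1)\log r$, the change of variables gives
$$f_v=f_0+W(r+\psi)-W(r)-\log(1+\partial_r\psi).$$
For $|r-r_0|\le7\ell$, we have $r\ge\sqrt n/2$ and hence $|W''|\le5$. Also $|W'(r_0)|\le(\gamma n+1)/r_0\le C\ell$, so $|W'|\le C\ell$ on this interval.

On the shell $|r-r_0|\le6\ell$, the functions $r$ and $r+\psi$ of $\theta$ have gradients $O(1)$ and Hessians $O(1/\ell)$. The function $\partial_r\psi$ lies in $[-\frac12,\frac12]$ and has bounded first and second derivatives. Outside the shell, $f_v=f_0$. Thus $\|\nabla^2f_v\|\le C$.

The matrix $D\mathcal S_v$ is block triangular, with bounded blocks and with diagonal blocks at least $I/2$. Hence $\mathcal S_v^{-1}$ is $C$-Lipschitz. It also does not increase norms. So Assumptions 1 and 2 hold when $\Delta\ge C$.

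**The target favors the hidden direction.** Hölder's inequality gives $\|\nu_v\|_\beta\|\nu_0\|_\beta^{\beta-1}\ge\int\nu_v\nu_0^{\beta-1}$. The convolution of $\nu_0^{\beta-1}$ with $\mathcal N(0,I)$ is proportional to $e^{-\gamma|\theta|^2/2}$. Therefore
$$\frac{\|\nu_v\|_\beta}{\|\nu_0\|_\beta}\ge\frac{\mathbb E_{\pi_v}e^{-\gamma|\theta|^2/2}}{\mathbb E_{\pi_0}e^{-\gamma|\theta|^2/2}}=\mathbb E\,e^{\gamma(|X|^2-|\mathcal S_v^{-1}X|^2)/2},\qquad X\sim\mathcal N\Big(0,\frac{I}{1+\gamma}\Big).$$
Write $X=(u,w)$, and let $u_\perp$ be the part of $u$ orthogonal to $v$. Consider the three independent events
$$2\ell\le\langle u,v\rangle\le3\ell,\qquad|u_\perp|^2\le3d/4,\qquad\big||w|-r_0\big|\le\ell.$$
Their probabilities are at least $e^{-9\ell^2}$, $1/3$ and $1/2$. On their intersection $|u|\le\sqrt d$, and $\mathcal S_v^{-1}$ shortens $w$ by exactly $\ell$. This reduces the squared norm by at least $2\ell r_0-3\ell^2\ge\ell r_0$. Since $\gamma\ell r_0/2\ge14\ell^2$, we get $\|\nu_v\|_\beta\ge e^{\ell^2}\|\nu_0\|_\beta$.

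Regard $v$ as a vector in $\mathbb R^d$, and let $H_v=\{y:\langle y,v\rangle\le0\}$. The densities $\pi_v$ and $\pi_0$ agree where $\langle\theta,v\rangle\le\ell$. For every other $\theta$ and every $y\in H_v$,
$$|y-\theta|^2\ge|y+\ell v-\theta|^2+\ell^2.$$
It follows that $\nu_v(y)\le\nu_0(y)+e^{-\ell^2/2}\nu_v(y+\ell v)$ on $H_v$. Taking $L^\beta$ norms,
$$\nu_v^{(\beta)}(H_v)\le\big(e^{-\ell^2}+e^{-\ell^2/2}\big)^\beta\le0.05.$$

**The direction is hard to find.** Draw $v$ uniformly. Run the algorithm on $\pi_0$ and on $\pi_v$ with the same coins, coupling the exact samples through $\mathcal S_v^{-1}$. The runs agree unless a queried or sampled point in the $\pi_0$ run has $|u|\le2\sqrt d$ and $\langle u,v\rangle\ge\ell$.

The $\pi_0$ run is independent of $v$. By the spherical cap bound, each of its points meets this condition with probability at most $e^{-(d-n)\ell^2/(8d)}\le e^{-\ell^2/16}$. Its output lies in $H_v$ with probability at least $1/2$, by symmetry. A correct run on $\pi_v$ outputs a point of $H_v$ with probability at most $0.05+0.25=0.3$. Hence $Q_\beta\,e^{-\ell^2/16}\ge1/5$. ∎
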